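# ON MINIMIZING THE SPECTRAL RADIUS OF A RANDOM NONSYMMETRIC MATRIX BY OUTPUT FEEDBACK: OPTIMAL VALUES AND STABILIZATION THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_0$ ($n\times n$) and $C$ ($q\times n$) have independent $N(0,1/n)$ entries, and let $B$ be a given $n\times s$ matrix of rank $s$. We consider the global minimization of the spectral radius of $A_0+BKC$ over all real gains $K$. Suppose that $s$ is fixed and that the number of parameters $m=sq$ satisfies $m/n\to\alpha\in(0,1)$. We prove that the optimal value converges in probability to $e^{-1/2}(1-\alpha)^{-(1-\alpha)/(2\alpha)}$, the limiting geometric mean of the $m$ largest eigenvalue moduli of $A_0$. For the largest real part, the optimal value is asymptotically the real part of the $(m/2)$th rightmost eigenvalue. The threshold for stabilizing $A_0-hI$, $0<h<1$, is therefore two parameters per unstable eigenvalue. The same limits are lower bounds for every linear feedback structure with $m$ parameters, provided $s=o(n/\log n)$ and $q\le n$. They are also lower bounds for unstructured gains of every shape when $B$ is Gaussian. With one input, a gain that asymptotically minimizes the spectral radius is obtained from one linear system.

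**Key words.** minimum spectral radius, spectral abscissa, static output feedback, random matrices, logarithmic potential, nonconvex optimization

**AMS subject classifications.** 15A18, 60B20, 90C26, 93B55

## 1. Introduction.

Let $A_0$, $B$, $C$ be real matrices of sizes $n\times n$, $n\times s$, $q\times n$. Let $K_1,\dots,K_m$ be a basis of a subspace $\mathcal K\subseteq\mathbb R^{s\times q}$, and put

$$A(x)=A_0+\sum_{k=1}^m\xi_k\,BK_kC,\qquad x=(\xi_1,\dots,\xi_m)^T\in\mathbb R^m. \tag{1.1}$$

Write $\rho(x)$ for the spectral radius of $A(x)$ and $g(x)$ for the largest real part of its eigenvalues. Let $\rho_*$ and $g_*$ be their infima over $\mathbb R^m$. Our question is how much stability $m$ parameters can buy: how small are $\rho_*$ and $g_*$ for a typical large problem?

Overton and Womersley (1988) studied the minimization of $\rho$ and $g$ for real affine families, with control engineering as a principal application. They gave first-order optimality conditions at nondefective eigenvalues and pointed out the difficulty of the global problem. The local theory was extended by Burke and Overton (2001) and by Burke, Lewis, and Overton (2001).

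Less is known about global values. Blondel, Gürbüzbalaban, Megretski, and Overton (2012) solved the root optimization problem for monic polynomials under one affine constraint, which corresponds to $s=1$, $m=n-1$. Eaton, Grundel, Gürbüzbalaban, and Overton (2017) bounded the number of inactive roots under several constraints. Deciding stabilizability by output feedback is NP-hard (Löfberg (2026); Ahmadi, Chaudhry, Narang, and Tang (2026)), even with one input (Barkai and Shames (2026)).

The closest earlier results concern generic data and $\mathcal K=\mathbb R^{s\times q}$. Wang (1992) proved that every real monic polynomial of degree $n$ can be assigned if $sq>n$, so that $\rho_*=0$. Byrnes and Anderson (1984) showed that generic stabilizability requires $sq\ge n$. Neither result says what can be achieved when $sq<n$.

We treat this range for random data. Throughout, the entries of $A_0$ and $C$ are independent $N(0,1/n)$ variables, $B$ and $\mathcal K$ are deterministic, $B$ has rank $s$, and

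$$q\le n,\qquad s=o(n/\log n),\qquad m/n\to\alpha\in(0,1). \tag{1.2}$$

The eigenvalues of $A_0$ are asymptotically uniform on the unit disc. Define

$$r(\alpha)=\exp\Big(\frac1{2\alpha}\int_{1-\alpha}^1\log t\,dt\Big)=e^{-1/2}(1-\alpha)^{-(1-\alpha)/(2\alpha)}, \tag{1.3}$$

and let $h(\alpha)$ be the solution $h\in(0,1)$ of

$$\frac1\pi\Big(\arccos h-h\sqrt{1-h^2}\Big)=\frac\alpha2. \tag{1.4}$$

The left side of (1.4) is the fraction of the unit disc in which $\operatorname{Re}z>h$. Both $r$ and $h$ are continuous and strictly decreasing. We prove that

$$\rho_*\ge r(\alpha)-o(1),\qquad g_*\ge h(\alpha)-o(1) \tag{1.5}$$

with probability tending to one, for every structure $\mathcal K$ and with no bound on the gains. If $s$ is fixed and $\mathcal K=\mathbb R^{s\times q}$, we prove that

$$\rho_*\to r(\alpha),\qquad g_*\to h(\alpha)\qquad\text{in probability.} \tag{1.6}$$

*Example* 1.1. Let $s=2$ and $q\sim n/4$, with all gains free. Then $\alpha=1/2$, so $\rho_*\to\sqrt{2/e}\approx0.858$ and $g_*\to h(1/2)\approx0.404$. As $\alpha$ increases to $1$, the limit of $\rho_*$ falls only to $e^{-1/2}\approx0.607$. Yet $\rho_*=0$ almost surely once $m>n$. The limiting value therefore jumps at the pole placement threshold.

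Here is the idea of the proof. If all eigenvalues of $A(x)$ lie in a prescribed region, its characteristic polynomial must be exponentially smaller than usual on part of the unit disc. A reflection argument determines the least possible area of that part. We then show that making the polynomial so small on a fraction $\beta$ of the disc costs $\beta n$ parameters.

Section 2 collects estimates for characteristic polynomials, and § 3 solves the area problem. The bounds (1.5) are proved in § 4, and real gains attaining them are constructed in § 5. Section 6 describes what remains open.

Several ideas come from elsewhere. We use the potential theory of weighted polynomials (Saff and Totik (1997)). Our extremal measure for the disc resembles the one found by Ghosh and Nishry (2019) for Gaussian zeros conditioned on a hole. The construction in § 5 is an approximate form of linearization at a dependent compensator, the device behind Wang's theorem; see Rosenthal, Schumacher, and Willems (1995).

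## 2. Characteristic polynomials.

We abbreviate "with probability tending to one" to w.h.p. A random quantity is said to be at most $e^{o(n)}$ if w.h.p. it is bounded by a deterministic sequence of that form. Similar expressions are read in the same way. After an orthogonal similarity and an invertible change of inputs, we may assume that $B=[0\ \ I_s]^T$.

Let $\mu$ be the uniform probability measure on the unit disc. Its logarithmic potential is

$$U(z)=\begin{cases}(|z|^2-1)/2,&|z|\le1,\\ \log|z|,&|z|\ge1,\end{cases}\qquad\text{and}\qquad \int U\,d\mu=-\frac14 .$$

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$, with the norm

$$\|p\|_k=\sup_{z\in\mathbb C}|p(z)|e^{-kU(z)}.$$

By the maximum principle, the supremum is attained in $|z|\le1$. Define the *normalized coefficients* $a_j$ of $p\in\mathcal P_k$ by

$$p(z)=\sum_{j=0}^k a_j\,\omega_{kj}z^j,\qquad \omega_{kj}^2=\frac{k!}{j!\,k^{k-j}}.$$

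Cauchy's estimate on $|z|^2=j/k$, the Cauchy–Schwarz inequality, and Stirling's formula give

$$\max_j|a_j|\le\|p\|_k\le2k^{1/4}\Big(\sum_j a_j^2\Big)^{1/2}. \tag{2.1}$$

Let $\pi(K)=(\pi_J(K))$ be the vector of maximal minors of $[I_s\ \ {-K}]$. It has at most $(2n)^s$ entries, and $|\pi(K)|^2=\det(I+KK^T)$. Put

$$p_K(z)=\det(zI-A_0-BKC)/|\pi(K)|.$$

LEMMA 2.1. *There are $f_J\in\mathcal P_n$, not depending on $K$, such that*

$$p_K=\sum_J\frac{\pi_J(K)}{|\pi(K)|}f_J,\qquad \sum_J\|f_J\|_n\le e^{o(n)}.$$

*Proof.* Expand the determinant multilinearly in its last $s$ rows. Up to sign, $f_J$ is the determinant of $zI-A_0$ with some rows replaced by distinct rows of $C$. Its coefficient of $z^j$ is therefore, up to sign, a sum of distinct principal minors of order $n-j$ of a matrix with independent $N(0,1/n)$ entries.

These minors are orthogonal in $L^2$. The second moment of the coefficient is thus at most $\binom nj(n-j)!\,n^{j-n}=\omega_{nj}^2$. By (2.1), $\mathbb E\|f_J\|_n\le n$ for large $n$. Now use Markov's inequality. □

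LEMMA 2.2. *Let $s$ be fixed. There are integers $d_1\le\dots\le d_s\le d_1+1$ with sum $n$, and real polynomial matrices $M$ ($s\times s$) and $N$ ($q\times s$), with the following properties.*

(i) *The $j$th columns of $M-\operatorname{diag}(z^{d_i})$ and of $N$ have degree less than $d_j$. The polynomials $\det(M+KN)$, $K\in\mathbb R^{s\times q}$, are exactly the characteristic polynomials of the matrices $A_0+BKC$, $K\in\mathbb R^{s\times q}$.*

(ii) *$M$ depends only on $A_0$, and $\|M_{ij}\|_{d_j}\le e^{o(n)}$.*

(iii) *Given $A_0$, the rows of $N$ are independent, identically distributed centered Gaussians. The covariance matrix of the $n$ coefficients of a row, normalized in $\mathcal P_{d_j}$ for column $j$, has all its eigenvalues between $e^{-o(n)}$ and $e^{o(n)}$.*

*Proof.* As in Trotter (1984), apply Householder reflections in the first $n-s$ coordinates, treating the columns from last to first. They transform $A_0$ into a matrix $H$ with independent entries. For $k\le n-s$, the entry $\gamma_k=H_{k,k+s}$ is distributed as $\chi_k/\sqrt n$, and the entries to its right vanish. All other entries are $N(0,1/n)$. The matrix $B$ and the conditional law of $C$ are unchanged.

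Set $\gamma_k=1$ for $n-s<k\le n$. W.h.p., $n^{-3}\le\gamma_k\le n$ for all $k$, and $n\gamma_k^2/k=1+o(1)$ uniformly for $k\ge\sqrt n$. Define polynomial row vectors of length $s$ by

$$X_j=e_j^T\quad(j\le s),\qquad \gamma_kX_{k+s}=zX_k-\sum_{l<k+s,\ l\le n}H_{kl}X_l\quad(k\le n). \tag{2.2}$$

They are related by a triangular matrix to the first $n+s$ monomials in the list $e_1^T,\dots,e_s^T,ze_1^T,\dots$. Hence they form a basis of $\bigoplus_j\mathcal P_{d_j}$, where $d_j=\#\{k\le n:k\equiv j \bmod s\}$. Let $T$ be the triangular matrix of normalized coefficients of the vectors $e^{-n/(2s)}X_k$. We claim that

$$\|T\|\le e^{o(n)},\qquad \|T^{-1}\|\le e^{o(n)}. \tag{2.3}$$

Fix $|z|\le1$ and let $v_k=\mathbb E(|X_k(z)|^2\mid\gamma_1,\dots,\gamma_n)$. Independence of the rows of $H$ gives

$$n\gamma_k^2v_{k+s}\le n|z|^2v_k+\sum_{l<k+s}v_l.$$

For fixed $\delta>0$, put $F_k=e^{\delta k}\prod_{l\le k}\max(1,n|z|^2/l)^{1/s}$. If $k\ge\sqrt n$ and $n$ is large, then

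$$n|z|^2F_k+\sum_{l<k+s}F_l\le\big(e^{-\delta}(k+s)+\delta^{-1}\big)F_{k+s}\le n\gamma_k^2F_{k+s}.$$

The earlier steps contribute a factor $n^{O(\sqrt n)}$, so $v_k\le n^{O(\sqrt n)}F_k$ by induction. Since $\delta$ is arbitrary, $v_k\le e^{n|z|^2/s+o(n)}$. Cauchy's formula on the circles used for (2.1), followed by Markov's inequality, proves the first bound in (2.3).

For the second, note that the coordinates of $z^te_j^T$ in the basis $(X_k)$ are $e_j^TH^t$ when $t<d_j$. One further multiplication by $z$ increases their norm by a factor of at most $\|H\|+1$.

Each leading block of $H$ has the law of the same reduction of a smaller Gaussian matrix. Bai and Yin (1986) proved that a $k\times k$ matrix $G$ with independent $N(0,1/k)$ entries satisfies $\|G^\tau\|\le\tau+1+o(1)$ for each fixed integer $\tau$. So w.h.p. the leading block of order $\lceil in/\tau\rceil$ has $\tau$th power of norm at most $(\tau+2)(i/\tau)^{\tau/2}$, for $i=1,\dots,\tau$.

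The vector $e_j^TH^l$ is supported on the first $(l+1)s$ coordinates. Grouping the factors of $H^t$ into runs of length $\tau$ therefore gives

$$|e_j^TH^t|\le O(1)\,(\tau+2)^{n/\tau}\prod_{l\le t}\Big(\frac{ls}n+\frac2\tau\Big)^{1/2}.$$

Letting $\tau$ grow slowly yields $|e_j^TH^t|\le e^{o(n)}(t!/d_j^t)^{1/2}$. Since $\omega_{d_j,t}(t!/d_j^t)^{1/2}=e^{-n/(2s)+o(n)}$, this proves (2.3).

Let $X$ have rows $X_1,\dots,X_n$, and let $M_0$ have rows $X_{n+1},\dots,X_{n+s}$. By (2.2),

$$(zI-H-BKC)X=B(M_0-KCX).$$

Complete $X$ to the unimodular matrix $[X,e_{s+1},\dots,e_n]$ and take determinants. The characteristic polynomial equals $\pm\gamma_1\cdots\gamma_n\det(M_0-KCX)$.

The matrix $R$ of leading column coefficients of $M_0$ is, up to a permutation, $e^{n/(2s)}$ times the last diagonal block of $T$. Take $M=R^{-1}M_0$ and $N=e^{-n/(2s)}CX$, and reorder the indices by degree. All assertions now follow from (2.3). □

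For $p(z)=a\prod_{i=1}^k(z-\lambda_i)$ with $a\ne0$, define

$$\Delta(p)=|a|^{k-1}\prod_{i<j}|\lambda_i-\lambda_j|.$$

Let $dp$ be Lebesgue measure in the ordinary coefficients. Where the number of real zeros is constant, the usual Jacobian formula reads

$$dp=|a|\,\Delta(p)\,da\prod_{\lambda_i\in\mathbb R}d\lambda_i\prod_{\operatorname{Im}\lambda_i>0}2\,d^2\lambda_i . \tag{2.4}$$

For monic polynomials the factor $|a|\,da$ is omitted.

LEMMA 2.3. *Let $A'$ be the leading block of $A_0$ of order $n'=n-s$, and let $\chi$ be its characteristic polynomial. The eigenvalue distribution of $A'$ tends to $\mu$ in probability. W.h.p., $\|A'\|\le3$ and*

$$\Delta(\chi)\ge e^{-n^2/8-o(n^2)}.$$

*Proof.* The first two statements are the circular law (Bai (1997)) and the standard norm bound.

Apply (2.2) to $A'$, with one input. Given the other rows of $H$, the polynomial $\chi$ is an affine function of the last row. By triangularity, the linear part has determinant of modulus $t=\prod_{k<n'}\gamma_k^k=e^{-n^2/8+o(n^2)}$. The conditional density of $\chi$ is thus at most $n^{n/2}/t$.

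By (2.4), the monic polynomials with zeros in $|z|\le3$ and with $\Delta\le n^{-n}t$ have volume $O(n^{-n}t)$. Hence $\Delta(\chi)>n^{-n}t$ w.h.p. □

## 3. The least area on which a polynomial must be small.

Fix $\beta\in(0,1)$. We treat two regions $\Lambda_\beta$ together. Each comes with a reflection $z\mapsto z^*$, an operation $u\mapsto u^*$ on functions, and a Jordan domain $V\subset\Lambda_\beta$ with $\mu(V)=1-\beta$.

(1) *The disc.* With $r=r(\beta)$ and $a=\sqrt{1-\beta}<r$, let

$$\Lambda_\beta=\{|z|\le r\},\quad z^*=r^2/\bar z,\quad u^*(z)=u(z^*)+\log(|z|/r),\quad V=\{|z|<a\}.$$

(2) *The half-plane.* With $h=h(\beta)$, let

$$\Lambda_\beta=\{\operatorname{Re}z\le h\},\quad z^*=2h-\bar z,\quad u^*(z)=u(z^*),\quad V=\{|z|<1<|z^*|\}.$$

Let $\Lambda^\circ$ be the interior of $\Lambda_\beta$, and $G(z,\zeta)\ge0$ its Green function. For a set $E$, put $G_E(z)=\int_{E\cap\Lambda^\circ}G(z,\zeta)\,d\mu(\zeta)$. This function is continuous and tends to zero at the boundary, including infinity in case (2). "Symmetric" will mean invariant under complex conjugation.

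LEMMA 3.1. *There is a continuous symmetric subharmonic function $u_0\le U$ that equals $U$ on $V$ and outside the unit disc, and equals $\log|z|$ outside $\Lambda_\beta$. Moreover,*

$$U^*-U\le G_V\quad\text{on }\Lambda^\circ. \tag{3.1}$$

*Proof.* In case (1), complete the definition by $u_0(z)=U(a)+a^2\log(|z|/a)$ for $a\le|z|\le r$. Formula (1.3) is exactly the condition for continuity at $|z|=r$. As a function of $\log|z|$, $U$ is convex, and $u_0$ replaces part of it by two tangent lines. Thus $u_0$ is subharmonic and $u_0\le U$.

In case (2), put $u_0=U-w$, where $w=U-\log|z|\ge0$ for $\operatorname{Re}z\ge h$, and $w(z^*)=w(z)$. The Riesz measure of $u_0$ is $\mu|_V$ plus a measure on the chord $\operatorname{Re}z=h$, $|z|\le1$. The latter has density $(h/\pi)(|z|^{-2}-1)\ge0$.

In both cases $u_0^*$ is harmonic on $\Lambda^\circ$, and $G_V=u_0^*-u_0$. With $w=U-u_0$, inequality (3.1) therefore says that $w(z^*)\le w(z)$. In case (2) this is an equality.

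In case (1), concavity of the logarithm in (1.3) gives $r^2\ge a$. Consider $f(t)=w(re^{-t})-w(re^t)$. For $t\ge\log(1/r)$ the second term vanishes, so $f\ge0$. For $0<t<\log(1/r)$ we have $f''=2r^2(e^{-2t}-e^{2t})<0$. Since $f(0)=0$, it follows that $f\ge0$ there also. □

We recall two facts (Hörmander (1994, § 3.2)). First, a sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above has a subsequence converging either in $L^1_{\rm loc}$ to a subharmonic $u$, or locally uniformly to $-\infty$. Second, in the former case, Hartogs' lemma gives $\limsup\sup_E(u_n-f)\le\sup_E(u-f)$ for compact $E$ and continuous $f$.

We also use a theorem of Ambrosio, Ponce, and Rodiac (2020). If the distributional Laplacian of $w\in L^1_{\rm loc}$ is a locally finite measure, then its absolutely continuous part vanishes almost everywhere on $\{w=0\}$.

THEOREM 3.2. *Along a sequence $n\to\infty$, let $p_n$ have degree $n$, have all its zeros in $\Lambda_\beta$, and satisfy $\|p_n\|_n\le e^{o(n)}$. Let $\lambda_j^{(n)}$ be points whose counting measures, divided by $n$, tend weakly to $\mu$. If $\delta_n\to0$, then*

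$$\liminf\frac1n\#\Big\{j:|p_n(\lambda_j^{(n)})|\le e^{n(U(\lambda_j^{(n)})-\delta_n)}\Big\}\ge\beta .$$

*Proof.* Pass to a subsequence realizing the lower limit, and let $u_n=n^{-1}\log|p_n|$. The case $u_n\to-\infty$ is trivial. So assume that $u_n\to u$ in $L^1_{\rm loc}$, where $u\le U$ is subharmonic.

The set $E=\{|z|\le1:u(z)=U(z)\}$ is compact. On each compact subset of the unit disc that misses $E$, Hartogs' lemma gives $u_n\le U-\delta_n$ eventually. It is therefore enough to prove that $\mu(E)\le1-\beta$.

The Riesz measure $\nu$ of $u$ is supported in $\Lambda_\beta$. Applying the theorem just quoted to $U-u$ gives $\nu\ge\mu|_E$. In particular, $\mu(E\setminus\Lambda^\circ)=0$.

Comparison of the linear factors of $p_n$ shows that $u_n^*$ is harmonic on $\Lambda^\circ$ and that $u_n\le u_n^*\le U^*+o(1)$ there. By Harnack's theorem, a subsequence converges to a harmonic $v$ with $u\le v\le U^*$. The Riesz decomposition of the nonnegative superharmonic function $v-u$ now gives

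$$G_E\le v-u\le U^*-u .$$

By (3.1), $G_E\le G_V$ on $E\cap\Lambda^\circ$. Off $E$, the difference $G_E-G_V$ is subharmonic, so the inequality holds throughout $\Lambda^\circ$.

Integrate it against the positive measure whose Green potential is $\min(1,kG(\cdot,0))$. By symmetry of $G$,

$$\int_{E\cap\Lambda^\circ}\min(1,kG(\cdot,0))\,d\mu\le\mu(V).$$

Letting $k\to\infty$ gives $\mu(E)\le1-\beta$. □

## 4. Lower bounds for an arbitrary feedback structure.

We now show that $m$ parameters cannot make $p_K$ exponentially small at many more than $m$ eigenvalues of $A'$. The dependence on $K$ is nonlinear, so the main task is an anticoncentration estimate.

LEMMA 4.1. *Fix $\theta\in(0,1)$ and a real matrix $A'$ of order $n'$, with $\|A'\|\le3$ and distinct eigenvalues. Let $b_i,c_i\in\mathbb R^{n'}$ be independent standard Gaussian vectors, and put*

$$Z_k(z)=\det\begin{bmatrix}zI-A'&[b_1\cdots b_k]\\ [c_1\cdots c_k]^T&0\end{bmatrix}\in\mathcal P_{n'-k}.$$

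*For large $n$ and every measurable $\phi:\mathcal P_{n'-s}\to[0,1]$,*

$$\mathbb E\,\phi(Z_s)\le n^{O(ns)}\Big(\frac1{\Delta(Z_0)}\int\phi\,dp\Big)^\theta+n^{-n^2/5}.$$

*The implied constant depends only on $\theta$.*

*Proof.* Let $P_k(z)$ be the compression of $zI-A'$ to orthonormal bases of $\{b_1,\dots,b_k\}^\perp$ on the left and $\{c_1,\dots,c_k\}^\perp$ on the right. Let $\kappa_k$ be the product of the volumes spanned by the two sets of $k$ vectors, with $\kappa_0=1$. Then

$$Z_k=\pm\kappa_k\det P_k,\qquad Z_{k+1}=\pm\kappa_k\,c^T(\operatorname{adj}P_k)\,b,$$

where, given the first $k$ pairs, $b$ and $c$ are independent standard Gaussians of dimension $l=n'-k$.

Suppose that $p=\det P_k$ has degree $l$ and simple zeros $\lambda_j$. Write $\Theta$ for the coefficient of $z$ in $P_k$. Let $y_j^T$ and $v_j$ be left and right null vectors of $P_k(\lambda_j)$, chosen real or in conjugate pairs. Then

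$$\operatorname{adj}P_k(\lambda_j)=p'(\lambda_j)\frac{v_jy_j^T}{y_j^T\Theta v_j},\qquad \prod_jy_j^T\Theta v_j=\det[y_j]\,\det\Theta\,\det[v_j].$$

Evaluate $Z_{k+1}$ at the $\lambda_j$ and divide by the Vandermonde determinant. We find that the linear map $c\mapsto Z_{k+1}\in\mathcal P_{l-1}$ has determinant of modulus

$$J_k=\kappa_k\,\Delta(Z_k)\,Y,\qquad Y=\frac{\prod_j|y_j^Tb|}{|\det[y_j]|}. \tag{4.1}$$

Given $b$, therefore, $Z_{k+1}$ has a density bounded by $1/J_k$. This also shows inductively that the supposition on $p$ holds almost surely.

Replacing each conjugate pair of vectors $y_j$ by its real and imaginary parts can only decrease $Y$. For real vectors, condition successively on the variables $y_j^Tb$. The conditional standard deviations have product $|\det[y_j]|$. Since $\mathbb E|t+\xi|^{-\theta}$ is bounded uniformly in $t$ for standard normal $\xi$, we obtain

$$\mathbb E\,Y^{-\theta}\le e^{O(n)}. \tag{4.2}$$

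Let $\mathcal T_k$ be the event that $|b_i|,|c_i|\le n^2$ and $\kappa_i\ge n^{-n}$ for all $i\le k$. Each $\kappa_i$ is a product of independent chi variables with at least $n/2$ degrees of freedom. Hence $\mathbb E\kappa_i^{-2\lfloor n/8\rfloor}\le1$. Together with the Gaussian tail bound, this gives $\mathbb P(\mathcal T_s^c)\le n^{-n^2/5}$. On $\mathcal T_k$, the Euclidean coefficient norm $|Z_k|$ is at most some $R=n^{O(n)}$.

If $p=a\prod(z-\lambda_i)$ has degree $j\le n$ and $|p|\le R$, Landau's inequality gives $|a|^2\prod(1+|\lambda_i|^2)\le2^nR^2$. Integrating (2.4) first over $a$, we get

$$\int_{p\in\mathcal P_j,\ |p|\le R}\frac{dp}{\Delta(p)}\le2^nR^2\sum_{i+2i'=j}\frac{\pi^{i+i'}}{i!\,i'!}\le n^{O(n)}.$$

The density bound, Jensen's inequality in $c$, and (4.1)–(4.2) now yield

$$\mathbb E\big[1_{\mathcal T_{k+1}}\Delta(Z_{k+1})^{-\theta}\big]\le n^{O(n)}\,\mathbb E\big[1_{\mathcal T_k}J_k^{-\theta}\big]\le n^{O(n)}\,\mathbb E\big[1_{\mathcal T_k}\Delta(Z_k)^{-\theta}\big].$$

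At the last step, the expectation of $\phi(Z_s)$ over $c$ is at most $\min(1,J_{s-1}^{-1}\int\phi)\le(J_{s-1}^{-1}\int\phi)^\theta$. Iteration completes the proof. □

LEMMA 4.2. *Fix $\delta>0$ and $\beta\in(\alpha,1)$. Let $\lambda_1,\dots,\lambda_{n'}$ be the eigenvalues of the leading block $A'$ of $A_0$. W.h.p., there is no $K\in\mathcal K$ such that*

$$|p_K(\lambda_j)|\le e^{n(U(\lambda_j)-\delta)}\quad\text{for at least }\beta n\text{ indices }j. \tag{4.3}$$

*Proof.* We first reduce to a finite set of gains. A list of $k\ge m$ real polynomials of degree at most $d$ in $m$ variables realizes at most $(O(dk/m))^m$ sign vectors (Warren (1968); Pollack and Roy (1993)). Put $\varepsilon=e^{-\delta n}$, and apply this bound on $\mathcal K$ to the polynomials $\pi_J$ and $\pi_J^2-(i\varepsilon)^2|\pi|^2$, for integers $0\le i\le1/\varepsilon$.

Choosing one gain for each sign vector gives a deterministic set $\mathcal N\subset\mathcal K$ with

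$$\#\mathcal N\le e^{\alpha\delta n^2+o(n^2)}. \tag{4.4}$$

For gains with the same sign vector, the entries of $\pi/|\pi|$ differ by at most $\varepsilon$. Let $L=e^{o(n)}\ge2$ exceed the bound in Lemma 2.1 by at least one. If (4.3) holds for some gain, there are $K\in\mathcal N$ and a set $S$ of at least $\beta n$ indices such that

$$|p_K(\lambda_j)|\le t_j\ \text{ for all }j,\qquad t_j=Le^{nU(\lambda_j)}\times\begin{cases}\varepsilon,&j\in S,\\1,&j\notin S.\end{cases} \tag{4.5}$$

Condition on an $A'$ satisfying the conclusions of Lemma 2.3, and fix $K$ and $S$. Let $D=(I+KK^T)^{-1/2}$. Multiplying the last $s$ rows by $D$ gives

$$p_K(z)=\det\begin{bmatrix}zI-A'&-A_{12}\\-\Gamma_1&zD-\Gamma_2\end{bmatrix},\qquad [\Gamma_1\ \ \Gamma_2]=D(B^TA_0+KC).$$

The rows of $[D\ \ DK]$ are orthonormal. Thus $A_{12}$, $\Gamma_1$, $\Gamma_2$ have independent $N(0,1/n)$ entries, however large $K$ is.

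Put $\phi(p)=\exp(-\frac12\sum_j|p(\lambda_j)|^2/t_j^2)$. The probability of (4.5) is at most $e^{n/2}\mathbb E\phi(p_K)$. We claim that

$$\mathbb E\phi(p_K)\le\mathbb E\phi(n^{-s}Z_s). \tag{4.6}$$

The argument is a Gaussian version of one used for analytic rank; compare Gowers and Wolf (2011). Being a Gaussian characteristic function, $\phi$ is an average of functions $e^{i\ell(p)}$ with $\ell$ real linear. If $f=a^Ty+b$ is a real affine function of a centered Gaussian vector $y$, then $|\mathbb Ee^{if}|=\mathbb Ee^{ia^Ty}$.

Apply this conditionally to each row of $\Gamma_1$ in turn. It gives $|\mathbb Ee^{i\ell(p_K)}|\le\mathbb Ee^{i\ell(\tilde p)}$, where $\tilde p$ is the part of $p_K$ that is linear in every row of $\Gamma_1$. That part is obtained by replacing $zD-\Gamma_2$ by zero, and it has the law of $n^{-s}Z_s$. Averaging over $\ell$ proves (4.6).

Next, write $\phi(p)=\exp(-|Wp|^2/2)$ on $\mathcal P_{n'-s}$, where $W=[\lambda_j^k/t_j]$. Concavity of $\log\det$ gives $\det\operatorname{Re}(W^*W)\ge\det W^*W$. By the Cauchy–Binet formula, the latter is at least the squared modulus of any maximal minor of $W$. Such a minor omits $s-1$ eigenvalues, each of modulus at most 3. Consequently,

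$$\int_{\mathcal P_{n'-s}}\phi(n^{-s}p)\,dp\le e^{o(n^2)}\frac{\prod_jt_j}{\Delta(\chi)}\le\frac{e^{-n^2/4-\beta\delta n^2+o(n^2)}}{\Delta(\chi)}.$$

By Lemmas 2.3 and 4.1, the probability of (4.5) is at most $e^{-\theta\beta\delta n^2+o(n^2)}$. Choose $\theta$ with $\theta\beta>\alpha$. By (4.4), the sum over $K\in\mathcal N$ and over the at most $2^n$ sets $S$ tends to zero. □

THEOREM 4.3. *Assume* (1.2), *and let $\alpha<\beta<1$. For either choice of $\Lambda_\beta$, w.h.p. no $A(x)$ has all its eigenvalues in $\Lambda_\beta$. In particular,* (1.5) *holds.*

*Proof.* Choose $\beta'\in(\alpha,\beta)$. Lemma 4.2 holds with $\beta'$ for every fixed $\delta$, and hence for some sequence $\delta_n\to0$.

If the theorem failed, then for infinitely many $n$ we could select data satisfying the conclusions of Lemmas 2.1, 2.3, and 4.2, together with a gain placing the spectrum in $\Lambda_\beta$. The corresponding polynomials $p_K$ have norm at most $e^{o(n)}$. They would contradict Theorem 3.2. □

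COROLLARY. *Let $B$ also have independent $N(0,1/n)$ entries, independent of $A_0$ and $C$. If $\mathcal K=\mathbb R^{s\times q}$ and $sq/n\to\alpha\in(0,1)$, then* (1.5) *holds with no further condition on $s$ and $q$.*

*Proof.* Transpose the system if necessary, so that $s\le\sqrt n$, and condition on $B$. □

## 5. Optimal values in the case of a fixed number of inputs.

In this section $s$ is fixed, $\mathcal K=\mathbb R^{s\times q}$, and $0<\beta<\alpha$. Put $d=d_1$, so that $q/d\to\alpha$.

The plan is to impose linear conditions that make one column of the closed-loop polynomial matrix exponentially small outside a subdomain of $V$. The determinant is then nearly zero in a suitable quotient space. We show that the determinant map is open there and obtain the required gain by a perturbation.

LEMMA 5.1. *There are $c>0$ and deterministic subspaces $\mathcal S\subset\mathcal P_{d-1}$, of codimension $q-s$, and $\mathcal S'\subset\mathcal P_{n-1}$ such that, for large $n$:*

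(i) *$|f(z)|\le e^{-cn}\|f\|_n|z|^n$ for $f\in\mathcal S'$ and $z\notin\Lambda_\beta$;*

(ii) *$\operatorname{dist}(fy,\mathcal S')\le e^{-cn}\|f\|_d\|y\|_{n-d}$ for $f\in\mathcal S$ and $y\in\mathcal P_{n-d}$, the distance being measured in $\|\cdot\|_n$.*

*Proof.* Choose smooth symmetric Jordan domains $V_1\Subset V_2\Subset V_3\Subset V$ with $\mu(V_1)>1-\alpha$, and a real point $z_1\in V_1$. Let $0\le\psi\le1$ be smooth, symmetric, compactly supported in $V$, and equal to one near $\overline V_3$. Put

$$u_1=u_0-\eta(1-\psi)\big(\log|z-z_1|+c_1\big),$$

where $c_1$ makes the last factor at least one outside $V_1$. The subtracted function is harmonic off the support of $\psi$, while $u_0$ has Laplacian 2 on $V$. Thus $u_1$ is subharmonic for small $\eta>0$. It satisfies

$$u_1\le U,\qquad u_1=U\ \text{on }V_3,\qquad u_1\le\log|z|-\eta\ \text{off }\Lambda_\beta .$$

Up to a constant, $u_1$ is the potential of a measure $\mu_1$ of mass $1-\eta$ on the closed unit disc.

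For $k=d$ and $k=n$, choose a real polynomial $Q_k$ of degree at most $(1-\eta)k$ whose zero counting measure, divided by $k$, tends to $\mu_1$. In $V_3$, take as zeros the points of the lattice $(\pi/k)^{1/2}(\mathbb Z+i\mathbb Z)$ at distance at least $k^{-1/2}$ from $\partial V_1\cup\partial V_2$. After scaling $Q_k$,

$$|Q_k|\le e^{ku_1+o(n)}\ \text{ on }\mathbb C,\qquad |Q_k|\ge e^{kU-o(n)}\ \text{ within }\tfrac12k^{-1/2}\text{ of }\partial V_1\cup\partial V_2. \tag{5.1}$$

The first bound follows from Hartogs' lemma and the maximum principle. For the second, the lattice zeros within distance $\epsilon$ of the point contribute $O(\epsilon^2\log(1/\epsilon))+o(1)$ to $k^{-1}\log|Q_k|$. Weak convergence handles the other zeros.

Let $\mathcal S'$ consist of the real polynomials $f$ for which $f/Q_n$ is holomorphic outside $V_2$ and vanishes at infinity. By (5.1) and the maximum principle, $|f|\le e^{o(n)}\|f\|_n|Q_n|$ outside $V_2$. This proves (i).

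Let $Q^{\rm out}$ be the factor of $Q_d$ containing its zeros outside $V_1$, and put $\mathcal S=Q^{\rm out}\mathcal P_{d-q+s-1}$. Since $\mu(V_1)>1-\alpha$, for $f\in\mathcal S$ the ratio $f/Q_d$ vanishes at infinity to order at least a fixed positive multiple of $n$. In particular, $\mathcal S\subset\mathcal P_{d-1}$. The Schwarz lemma in the exterior of $V_1$, with (5.1), gives $c_2>0$ such that

$$|f|\le e^{dU-c_2n}\|f\|_d$$

on a fixed neighborhood of $\mathbb C\setminus V_2$.

Normalize $\|f\|_d=\|y\|_{n-d}=1$. Let $R$ be the sum of the principal parts of $fy/Q_n$ at its poles in $V_2$. Then $Q_nR\in\mathcal S'$. The integral

$$\frac1{2\pi i}\int_{\partial V_2}\frac{f(\zeta)y(\zeta)}{Q_n(\zeta)}\,\frac{d\zeta}{\zeta-z}$$

equals $fy/Q_n-R$ inside $V_2$ and $-R$ outside. Its modulus is at most $e^{-c_2n+o(n)}$. When $z$ is close to the contour, this follows by moving the contour within the strip allowed by (5.1). Hence $\|fy-Q_nR\|_n\le e^{-c_2n+o(n)}$, proving (ii). □

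Let $M$ and $N$ be as in Lemma 2.2, and let $N_1$ be the first column of $N$. In orthonormal coordinates for the normalized coefficients, the map

$$\mathbb R^q\to\mathcal P_{d-1}/\mathcal S,\qquad k\mapsto k^TN_1, \tag{5.2}$$

is a standard $(q-s)\times q$ Gaussian matrix, multiplied on the left by a matrix whose inverse has norm at most $e^{o(n)}$. W.h.p. it therefore has an $s$-dimensional kernel and a right inverse of norm at most $e^{o(n)}$.

Put $D_0=\operatorname{diag}(0,1,\dots,1)$. Choose $F_0\in\mathbb R^{s\times q}$ so that

$$D_0M+F_0N=[f_0\ \ Y],\qquad f_0\in\mathcal S^s. \tag{5.3}$$

Specifically, take the solution of least norm and add to its rows an orthonormal basis of the kernel of (5.2). Then $F_0$ depends only on $A_0$ and $N_1$, and

$$\|F_0\|\le e^{o(n)},\qquad F_0F_0^T\ge I.$$

Define the cofactor vector $y\in\mathcal P_{n-d}^s$ by $y^Tv=\det[v\ \ Y]$.

LEMMA 5.2. *W.h.p., every $f\in\mathcal P_n$ can be written as $f=y^Tv$, with $v\in\mathcal P_d^s$ and $\|v\|_d\le e^{o(n)}\|f\|_n$.*

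*Proof.* For $s=1$ we have $y=1$, so let $s\ge2$. Put $\hat Y=Y\operatorname{diag}(e^{-d_jU})_{j\ge2}$. We first show that

$$\sigma_{\min}(\hat Y(z))\ge e^{-o(n)}\qquad\text{for all }z\in\mathbb C. \tag{5.4}$$

Let $L=e^{o(n)}\ge n$ dominate the bounds obtained so far. The leading column coefficients of $Y$ are $e_2,\dots,e_s$. Thus $\sigma_{\min}(\hat Y)\ge1/2$ outside a disc of radius $L^{O(1)}$. On that disc, $\hat Y$ and its Lipschitz constant are w.h.p. at most $L^{O(1)}$.

Condition on $A_0$ and $N_1$. By Lemma 2.2(iii) and $F_0F_0^T\ge I$, the nonleading normalized coefficients of $Y$ are jointly Gaussian with covariance at least $L^{-O(1)}I$. At each point of the disc, some term $\omega_{d_j,k}|z|^k$ with $k<d_j$ is at least $L^{-O(1)}e^{d_jU(z)}$.

For real $z$, therefore, $\hat Y(z)$ has density at most $L^{O(1)}$. If $\sigma_{\min}\le t$, some column is within $\sqrt s\,t$ of the span of the other $s-2$ columns. Within a ball of radius $L^{O(1)}$, such real matrices have volume at most $L^{O(1)}t^2$. A grid of $L^{O(1)}/t$ points, with $t$ a sufficiently negative power of $L$, proves (5.4) on the real axis. The Lipschitz bound extends it to a strip $|\operatorname{Im}z|\le L^{-c_3}$.

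Off this strip, two consecutive monomials show that the complex matrix $\hat Y(z)$ has density at most $L^{O(1)}$. The relevant volume is now at most $L^{O(1)}t^4$, and the grid has $L^{O(1)}/t^2$ points. This proves (5.4).

We finish with the $\bar\partial$ method for corona problems (Hörmander (1967)). Let $\|f\|_n=1$ and put $v_0=f\bar y/|y|^2$. Then $y^Tv_0=f$ and $y^T\bar\partial v_0=0$. The kernel of $y^T$ is the range of $Y$, so $\bar\partial v_0=Y\varphi$ for a smooth vector $\varphi=(\varphi_j)_{j\ge2}$.

By (5.4), $|y|\ge e^{(n-d)U-o(n)}$. Cauchy's estimates, in the coordinate $z$ for $|z|\le1$ and in $1/z$ for $|z|\ge1$, then give

$$|v_0|\le e^{dU+o(n)},\qquad |\varphi_j(z)|\le e^{o(n)}(1+|z|)^{d-d_j-2}.$$

Since $d-d_j\in\{0,-1\}$, the Cauchy transform $w_j$ of $\varphi_j$ satisfies $\bar\partial w_j=\varphi_j$ and $|w_j|\le e^{o(n)}(1+|z|)^{d-d_j}$.

Hence $v=v_0-Yw$ is entire, $|v|\le e^{dU+o(n)}$, and $y^Tv=f$. By Liouville's theorem it is a polynomial of degree at most $d$. Take the real parts of its coefficients. □

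THEOREM 5.3. *Let $s$ be fixed, $\mathcal K=\mathbb R^{s\times q}$, and $sq/n\to\alpha\in(0,1)$. Let $0<\beta<\alpha$. For either choice of $\Lambda_\beta$, w.h.p. there is a real $K$ such that all eigenvalues of $A_0+BKC$ lie in $\Lambda_\beta$. Consequently, $\rho_*\to r(\alpha)$ and $g_*\to h(\alpha)$ in probability.*

*Proof.* Give $\mathcal P_n/\mathcal S'$ the quotient norm, and define

$$\Phi(D,F)=\det(DM+FN)\bmod\mathcal S',\qquad (D,F)\in\mathbb R^{s\times(s+q)}.$$

By (5.3) and Lemma 5.1(ii),

$$\|\Phi(D_0,F_0)\|\le e^{-cn+o(n)}. \tag{5.5}$$

The second derivative of $\Phi$ is at most $e^{o(n)}$ on the unit ball about $(D_0,F_0)$.

Given $f\in\mathcal P_n$, take $v$ from Lemma 5.2. Choose $\dot D$ so that the first column of $\dot DM$ has the same coefficient of $z^d$ as $v$. Using (5.2), choose $\dot F$ so that the first column of $\dot DM+\dot FN$ equals $v$ modulo $\mathcal S^s$. Both choices can be made with norm at most $e^{o(n)}\|f\|_n$.

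Differentiate the determinant column by column in this direction. The first column contributes $y^Tv=f$, plus products having a factor in $\mathcal S$. Every other contribution contains an entry of $f_0\in\mathcal S^s$. Lemma 5.1(ii) therefore gives

$$\|\Phi'(D_0,F_0)(\dot D,\dot F)-f\|\le e^{-cn+o(n)}\|f\|_n .$$

Iterating on the residual shows that the derivative is onto, and that each element has a preimage at most $e^{o(n)}$ times as large.

We use the theorem of Graves (1950) in the following form. Suppose that a linear map has preimages bounded by the factor $L$, and that it differs from $\Phi$ by a map with Lipschitz constant at most $1/(2L)$ on a ball of radius $\epsilon$. Then the image of that ball under $\Phi$ contains the open ball of radius $\epsilon/(2L)$ about the image of its center.

Here we may take $L=e^{o(n)}$ and $\epsilon=e^{-o(n)}$. Since $\|z^n\|_n=1$, it follows from (5.5) that for some $t=e^{-o(n)}>0$ there are real $D$ and $F$ with

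$$\det(DM+FN)=t\,(z^n+f),\qquad f\in\mathcal S',\quad\|f\|_n\le e^{o(n)}.$$

Comparing leading coefficients gives $\det D=t\ne0$. By Lemma 2.2(i), $z^n+f=\det(M+D^{-1}FN)$ is the characteristic polynomial of some $A_0+BKC$. By Lemma 5.1(i), it has no zero outside $\Lambda_\beta$.

The limits follow from this, Theorem 4.3, and the continuity of $r$ and $h$. □

COROLLARY. *Under the hypotheses of Theorem* 5.3, *the following hold w.h.p.*

(i) *For fixed $\sigma>1$, the discrete-time plant $(\sigma A_0,B,C)$ is stabilizable by static output feedback if $\sigma r(\alpha)<1$, and is not if $\sigma r(\alpha)>1$. In particular, no $\alpha<1$ suffices when $\sigma\ge\sqrt e$.*

(ii) *For fixed $h\in(0,1)$, let $\nu$ be the limiting fraction of eigenvalues of $A_0-hI$ in the right half-plane. The continuous-time plant $(A_0-hI,B,C)$ is stabilizable by static output feedback if $\alpha>2\nu$, and is not if $\alpha<2\nu$.*

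With one input, the optimal spectral radius is approached by an explicit gain.

THEOREM 5.4. *Let $s=1$, $\mathcal K=\mathbb R^{1\times m}$, and $m/n\to\alpha\in(0,1)$. Almost surely there is a unique $\hat x$ for which the coefficients of $z^{n-1},\dots,z^{n-m}$ in $\det(zI-A(\hat x))$ vanish. It solves an $m\times m$ linear system, and $\rho(\hat x)-\rho_*\to0$ in probability.*

*Proof.* The characteristic polynomial is affine in $x$. In the form $M+KN$ of Lemma 2.2, the system matrix is a square Gaussian matrix times an invertible matrix. Its inverse has norm at most $e^{o(n)}$. The resulting polynomial is thus

$$z^n+\sum_{j<n-m}a_j\omega_{nj}z^j,\qquad |a_j|\le e^{o(n)}.$$

Now $\omega_{nj}^{1/(n-j)}$ is the geometric mean of $\sqrt{i/n}$ over $j<i\le n$. For $j<n-m$ it is at most $r(\alpha)+o(1)$. The leading term therefore dominates for $|z|\ge r(\alpha)+\epsilon$, for each fixed $\epsilon>0$. Theorem 4.3 supplies the matching lower bound. □

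*Remark.* By Newton's identities, the conditions on $\hat x$ say that $\operatorname{tr}A(\hat x)^j=0$ for $j=1,\dots,m$.

## 6. The case of many inputs.

The lower bounds of § 4 cover square gains with $s=q\sim\sqrt{\alpha n}$. They also cover decentralized and sparse structures satisfying (1.2). None of these can asymptotically improve on a single input with the same number of parameters.

We have proved attainment only for unstructured gains with a fixed number of inputs or, by transposition when $B$ is Gaussian, a fixed number of outputs. Whether square gains attain $r(\alpha)$ and $h(\alpha)$ remains open. The construction in § 5 gains a factor exponentially small in $n/s$, and for growing $s$ our estimates do not show that this outweighs the losses. The Gaussian assumption is also used in both halves of the proof, and we do not know whether the limits hold for other entry distributions.

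## REFERENCES

A. A. AHMADI, A. CHAUDHRY, I. NARANG, AND Y. TANG (2026), *Complexity of output feedback stabilization*, arXiv:2609.20636.

L. AMBROSIO, A. C. PONCE, AND R. RODIAC (2020), *Critical weak-$L^p$ differentiability of singular integrals*, Rev. Mat. Iberoam., 36.

Z. D. BAI (1997), *Circular law*, Ann. Probab., 25.

Z. D. BAI AND Y. Q. YIN (1986), *Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang*, Probab. Theory Related Fields, 73.

G. BARKAI AND I. SHAMES (2026), *On the NP-hardness of unconstrained static output feedback stabilization*, arXiv:2609.38728.

V. D. BLONDEL, M. GÜRBÜZBALABAN, A. MEGRETSKI, AND M. L. OVERTON (2012), *Explicit solutions for root optimization of a polynomial family with one affine constraint*, IEEE Trans. Automat. Control, 57.

J. V. BURKE, A. S. LEWIS, AND M. L. OVERTON (2001), *Optimal stability and eigenvalue multiplicity*, Found. Comput. Math., 1.

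J. V. BURKE AND M. L. OVERTON (2001), *Variational analysis of non-Lipschitz spectral functions*, Math. Program., 90.

C. I. BYRNES AND B. D. O. ANDERSON (1984), *Output feedback and generic stabilizability*, SIAM J. Control Optim., 22.

J. EATON, S. GRUNDEL, M. GÜRBÜZBALABAN, AND M. L. OVERTON (2017), *Polynomial root radius optimization with affine constraints*, Math. Program., 165.

S. GHOSH AND A. NISHRY (2019), *Gaussian complex zeros on the hole event: the emergence of a forbidden region*, Comm. Pure Appl. Math., 72.

W. T. GOWERS AND J. WOLF (2011), *Linear forms and higher-degree uniformity for functions on $\mathbb F_p^n$*, Geom. Funct. Anal., 21.

L. M. GRAVES (1950), *Some mapping theorems*, Duke Math. J., 17.

L. HÖRMANDER (1967), *Generators for some rings of analytic functions*, Bull. Amer. Math. Soc., 73.

L. HÖRMANDER (1994), *Notions of Convexity*, Birkhäuser, Boston.

J. LÖFBERG (2026), *Static output-feedback stabilization is NP-hard*, arXiv:2609.16886.

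M. L. OVERTON AND R. S. WOMERSLEY (1988), *On minimizing the spectral radius of a nonsymmetric matrix function: optimality conditions and duality theory*, SIAM J. Matrix Anal. Appl., 9.

R. POLLACK AND M.-F. ROY (1993), *On the number of cells defined by a set of polynomials*, Mathematika, 40.

J. ROSENTHAL, J. M. SCHUMACHER, AND J. C. WILLEMS (1995), *Generic eigenvalue assignment by memoryless real output feedback*, Systems Control Lett., 26.

E. B. SAFF AND V. TOTIK (1997), *Logarithmic Potentials with External Fields*, Springer, Berlin.

H. F. TROTTER (1984), *Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő*, Adv. Math., 54.

X. WANG (1992), *Pole placement by static output feedback*, J. Math. Systems Estim. Control, 2.

H. E. WARREN (1968), *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133.
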